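# Single-Index Bandits in Polynomial Time: Optimal Regret and a Computational Barrier

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ma and Cai showed that bandits with rank-monotone single-index rewards can be as easy as one-dimensional nonparametric bandits. Their policy needs the global maximum of a non-convex rank correlation. We study what polynomial time allows on their class, with dimension $d$, horizon $n$, known link smoothness $\beta$ and margin parameter $\alpha\in[0,1]$.

We first estimate the index at the rate $\sqrt{d\log n/n}$ in $O(n^2)$ operations, and in nearly linear time if the concordance function is Lipschitz. This gives a polynomial-time policy whose regret, up to logarithms, is at most
$$n^{1-\frac{(1+\alpha)\beta}{2\beta+1}}+n\,(d/n)^{\frac{(1+\alpha)(\beta\wedge1)}{2}}.$$
For $\beta\ge1$ this is minimax wherever the lower bound of Ma and Cai applies. For $\beta<1$ and $d=\lceil n^\nu\rceil$ with $0<\nu<1$, we prove that no polynomial-time policy improves the exponent, assuming that continuous learning with errors is hard. Under this assumption, $d\asymp n^{(2\beta-1)/(2\beta+1)}$ is the exact threshold for efficient dimension reduction. When $\alpha=0$, inefficient policies are polynomially better above the threshold. The same gap occurs in single-index regression with Gaussian covariates, although the index is easy to estimate at the parametric rate.

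## 1 Introduction

A single-index model lets a reward depend on many covariates through one unknown projection and one unknown link. Its appeal is that one-dimensional rates should be attainable in high dimension. This is useful only if the procedure can also be computed in high dimension.

Consider a bandit with a fixed number $K$ of arms. The vectors $(X_t,Y_t^{(1)},\dots,Y_t^{(K)})$, $t\le n$, are i.i.d., with $X_t\in\mathbb R^d$ and
$$g_k(X_t)=\mathbb E[Y_t^{(k)}\mid X_t]=f_k(v_k^\top X_t).$$
A policy sees $X_t$, pulls an arm $\pi_t$ and observes only its reward. With $\Delta_k=\max_l g_l-g_k$, the regret is $\mathrm{Reg}(\pi)=\mathbb E\sum_t\Delta_{\pi_t}(X_t)$.

Ma and Cai [1] study $\beta$-Hölder links, margin parameter $\alpha$, and responses whose ranks increase with the index. They attain the one-dimensional regret, up to logarithms, when
$$d\lesssim n^{\frac{1\wedge(2\beta-1)}{2\beta+1}}.\tag{1}$$
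Two questions remain. First, their index estimator maximizes Han's rank correlation [2], and they list its computation as an open problem. Second, condition (1) is restrictive for $\beta<1$ and excludes every dimension for $\beta<1/2$. It looks like an artifact of plugging in an estimated index. We solve the first problem and show that (1) is a computational threshold.

### 1.1 Main contribution

For $\alpha\in[0,1]$, put
$$R(n,d)=n^{1-\frac{(1+\alpha)\beta}{2\beta+1}}+n\,(d/n)^{\frac{(1+\alpha)(\beta\wedge1)}{2}}.$$

- *Efficient index estimation.* Under the rank and design conditions of [1], we attain the error $O(\sqrt{d\log n/n})$ in polynomial time. The method needs no warm start, no knowledge of the design and no monotonicity of the mean link.

- *Efficient regret minimization.* A batched polynomial-time policy has regret $\widetilde O(R(n,d))$ on a class containing that of [1], for every known $\beta>0$.

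- *A matching computational lower bound.* Let $\beta<1$ and $d=\lceil n^\nu\rceil$ with $0<\nu<1$. Under a standard lattice assumption, every polynomial-time policy has worst-case regret at least $n^{-o(1)}R(n,d)$ on the class of [1].

For example, take $\alpha=0$, $\beta=1/2$ and $d=\sqrt n$. An exponential-time policy has regret $\widetilde O(n^{3/4})$. Under the lattice assumption, the best polynomial-time exponent is $7/8$.

### 1.2 Related literature

*Rank estimation.* The rank correlation estimator is analyzed in [1, 2, 3] and computed by integer programming in [4]. Efficient methods such as the Isotron [5, 6] require a monotone mean, which rank monotonicity does not imply. Our use of nearly tied pairs draws on differencing in semiparametric regression [7] and on margin-based learning of noisy halfspaces [8, 9]. Those halfspace results impose density conditions on two-dimensional projections. Here all covariates but one may be discrete.

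*Single-index bandits.* The methods of [10, 11] use a known context density, and that of [12] uses a linear conditional mean. The model of [13] has a link common to the arms. None covers the class of [1].

*Computational gaps.* Gaïffas and Lecué [14] attain the one-dimensional regression rate by aggregating over a net of directions. The known barriers for Gaussian single-index models [15, 16] concern links for which finding any correlation with the index is hard. In our instances the index can be estimated efficiently at the parametric rate, and the barrier lies in improving on that accuracy.

Our reduction starts from continuous learning with errors [17, 18] and uses a periodic link, as in [16]. It simulates side information by Gaussian conditioning, an idea used for lattice problems with hints [19]. The idea of changing means while preserving ranks comes from [1], as does two-step elimination.

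### 1.3 Organization

Section 2 defines the model. Sections 3 and 4 give the estimator and the policy. Section 5 states the regret bounds, Section 6 treats regression, and Section 7 discusses limitations. The proofs are in the Appendix.

### 1.4 Notation

Write $X=(T,Z)$ with $T\in\mathbb R$, $Z\in\mathbb R^p$ and $p=d-1\ge1$. An index is normalized as $v=(1,b)$, and $U=v^\top X$. Primes denote independent copies or the second member of a pair. The constants $c,C$ may change between lines and never depend on $n$ or $d$. The notation $\widetilde O$ hides powers of $\log n$.

Running times count arithmetic operations. As is customary for continuous lattice problems, real numbers are carried to polynomially many bits and the resulting rounding errors are ignored.

## 2 Bandits with Rank-Monotone Single-Index Rewards

For one response $Y$, define the concordance function
$$\psi(x,x')=\mathbb E[\operatorname{sgn}(Y-Y')\mid X=x,X'=x'].$$
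A single known constant $\kappa\in(0,1)$ quantifies all regularity conditions.

**Definition 2.1.** The pair $(X,Y)$ is *regular on* $Q\subseteq\mathbb R^d$, with index $v=(1,b)$, if the following hold.

1. $\|b\|\le1/\kappa$ and $\mathrm{Cov}(Z)\succeq\kappa I$. All unit projections of $X$ have sub-Gaussian norm at most $1/\kappa$. The density of $T$ given $Z$ is at most $1/\kappa$.
2. $\psi(x,x')\,v^\top(x-x')\ge0$ for all $x,x'$.
3. There is an interval $J$ of length $\kappa$ such that $|\psi(x,x')|\ge\kappa|v^\top(x-x')|$ whenever $v^\top x,v^\top x'\in J$, and
$$\mathbb P(X\in Q,\ U\in B\mid Z)\ge\kappa\,\mathrm{Leb}(B)\quad\text{for all Borel }B\subseteq J.$$

The concordance is *Lipschitz* if also $|\psi(x,x')|\le\kappa^{-1}|v^\top(x-x')|$ everywhere.

Let $\mathcal H(\beta,L)$ be the Hölder class of functions $\mathbb R\to[0,1]$. As in [1], its members are also required to be $L$-Lipschitz when $\beta\ge1$.

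**Definition 2.2.** The class $\mathcal P$ consists of the bandits that satisfy the following for each arm $k$.

1. $f_k\in\mathcal H(\beta,L)$, and $Y^{(k)}-g_k(X)$ has conditional sub-Gaussian norm at most $1/\kappa$.
2. $(X,Y^{(k)})$ is regular on $Q_k=\{\Delta_k=0\}$ with index $v_k$.
3. $\mathbb P(0<\Delta_k(X)\le\delta)\le\delta^\alpha/\kappa$ for all $\delta>0$.
4. Let $\delta\le\kappa$ and $\kappa^{-1}n^{-1/(2\beta+1)}\le r\le\kappa\delta^{1/\beta}$. For both $A=\mathbb R^d$ and $A=\{\Delta_k\le\delta\}$, and for $P_X$-almost every $x\in A$,
$$\mathbb P\big(X\in A,\ |v_k^\top(X-x)|\le r\big)\ge\kappa r.$$

Following [1], we also allow the law of $X$ to be changed by $n^{-2}$ in total variation. This changes the regret by at most one.

For small enough $\kappa$, the class $\mathcal P$ contains the class $\mathcal P^{(d)}$ of [1, Assumption 7.1], whose indices range over a bounded set. Indeed, Assumptions 2.1, 3.2 and 3.3 of [1] give condition 1 and all of Definition 2.1 except its last display. That display follows by multiplying the lower bounds in their Assumptions 4.1.1 and 4.1.3. Their Assumption 4.2 gives condition 3, and their Assumptions 3.2.2 and 4.1.2 give condition 4.

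## 3 Index Estimation in Polynomial Time

Let $(X_i,Y_i)$, $i\le N$, be i.i.d. and regular on $Q$. To allow for bandit sampling, observation $i$ is retained with a probability that depends only on $X_i$ and is at least $1/K$ on $Q$. Let $O_i$ indicate that it is retained. Fix $\Lambda\ge1\vee\log N$ and put $\varepsilon=\sqrt{d\Lambda/N}$.

### 3.1 Nearly tied pairs and distant pairs

For a candidate $w\in\mathbb R^p$, let $S_i=T_i+w^\top Z_i$. Place the retained observations in buckets according to $\lfloor NS_i\rfloor$. In every bucket with at least two members, pair the first two in order of arrival. Define
$$G(w)=\frac1N\sum_{\text{pairs }(i,j)}\operatorname{sgn}(Y_i-Y_j)(Z_i-Z_j).$$
The candidate almost ties each pair, so a systematic difference in ranks must come from $b-w$.

With discrete covariates, $G$ can carry no signal even when $w$ is far from $b$. We therefore also use the fixed pairs $(i,j)=(1,2),(3,4),\dots$ and set
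$$H(w)=\frac1N\sum_{(i,j)}O_iO_j\operatorname{sgn}(Y_i-Y_j)(Z_i-Z_j)\,e^{-\lambda|S_i-S_j|}.$$

**Algorithm 1.** The constants $\lambda,c_1,c_2,C_0$ depend only on $\kappa$ and $K$. Write $[w]$ for the nearest point of $N^{-2}\mathbb Z^p$. Start from $w=0$ and $r=1/\kappa$. While $r\ge C_0\varepsilon$:

1. Set $M=C_0$, or $M=C_0r$ if the concordance is known to be Lipschitz.
2. Repeat $\lceil M^2/(c_2r)^2\rceil$ times:
$$w\leftarrow w+\frac{c_2r^2}{M^2}\big\{G([w])+c_1r\,H([w])\big\}.$$
3. Halve $r$.

Return $\widehat v=(1,w)$.

### 3.2 Theoretical properties

**Theorem 3.1 (Estimation error).** In the setting above, with probability at least $1-e^{-10\Lambda}$,
$$\|\widehat v-v\|\le C_0\sqrt{d\Lambda/N}.$$
Algorithm 1 uses $O(N^2)$ operations. Its Lipschitz version uses $O(N(d+\log N)\log N)$ operations.

The theorem rests on the fact that a mixture of the two fields always points toward the truth.

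**Lemma 3.2.** Suppose $\varepsilon\le c$. With probability at least $1-e^{-10\Lambda}$, the following hold for all $\eta\in(0,1]$ and all $w\in N^{-2}\mathbb Z^p$ with $\theta:=\|b-w\|\le2/\kappa$:
$$(b-w)^\top\{G(w)+\eta H(w)\}\ge c\eta\theta-C(\eta^2+\theta\varepsilon+\varepsilon^2),$$
and $\|G(w)\|+\|H(w)\|\le C$. If the concordance is Lipschitz, then also $\|G(w)\|\le C(\theta+\varepsilon)$.

## 4 Single-Index Bandits with Efficient Estimation

Put $\Lambda=\log n$ and $\bar\beta=\beta\wedge1$. For a small constant $c_3$ and then a large constant $C_1$, define
$$\delta_m=\kappa2^{-m-2},\qquad h_m=c_3\delta_m^{1/\beta},\qquad N_m=\Big\lceil C_1\big(d\Lambda^2\delta_m^{-2/\bar\beta}+\Lambda\delta_m^{-2-1/\beta}\big)\Big\rceil .$$

**Algorithm 2.** Let $\mathcal C_0(x)=\mathcal S_0(x)=[K]$. Epoch $m=1,2,\dots$ lasts $2N_m$ rounds, or until the horizon.

1. In each round, pull an arm uniformly from $\mathcal S_{m-1}(X_t)$.
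2. For each arm $k$, compute $\widehat v_{k,m}$ by Algorithm 1 from the first $N_m$ rounds, retaining those in which $k$ was pulled.
3. On the last $N_m$ rounds, regress the rewards of arm $k$ on $\widehat v_{k,m}^\top X$. Use local polynomials of degree $\lceil\beta\rceil-1$, the uniform kernel and bandwidth $h_m$. Call the fitted function of $x$ $\widehat g_{k,m}$, and set it to zero where the fit is singular.
4. With $\widehat\Delta_{k,m}(x)=\max_{l\in\mathcal C_{m-1}(x)}\widehat g_{l,m}(x)-\widehat g_{k,m}(x)$, set
$$\mathcal C_m(x)=\{k\in\mathcal C_{m-1}(x):\widehat\Delta_{k,m}(x)\le6\delta_m\},$$
$$\mathcal S_m(x)=\{k\in\mathcal C_{m-1}(x):\widehat\Delta_{k,m}(x)\le10\delta_m\}.$$

The sets are evaluated only at observed contexts. Sampling from the larger set $\mathcal S_m$ supplies data near every context at which an arm remains a candidate.

## 5 Optimal Rates for the Regret in Polynomial Time

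### 5.1 Regret upper bound

**Theorem 5.1 (Upper bound).** Let $\beta>0$, $\alpha\in[0,1]$ and $2\le d\le n$. Algorithm 2, denoted by $\widehat\pi$, satisfies
$$\sup_{\mathcal P}\mathrm{Reg}(\widehat\pi)\le C(\log n)^3R(n,d),$$
where $C$ depends only on $\kappa,K,\beta,L$. It uses $\widetilde O(n^2)$ operations, or $\widetilde O(nd)$ if the concordances are known to be Lipschitz.

Suppose that $\beta\ge1$, $d\lesssim n/\log n$, and either $\alpha\beta\le1$ or $\alpha=1$. Theorem 7.3 of [1] then shows that every policy has worst-case regret at least $cR(n,d)$ on $\mathcal P^{(d)}$. In this range, polynomial time costs at most logarithmic factors.

### 5.2 Regret lower bound

Continuous learning with errors (CLWE) is the problem of distinguishing two laws for a sample of pairs $(\widetilde Z_i,\varphi_i)$, where the $\widetilde Z_i\sim\mathcal N(0,I_p)$ are independent. Under the *null* law, the $\varphi_i$ are independent and uniform modulo one. Under the *planted* law,
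$$\varphi_i=\gamma\,\omega^\top\widetilde Z_i+\xi_i\pmod1,$$
where $\omega$ is one uniformly random unit vector and the $\xi_i\sim\mathcal N(0,\sigma^2)$ are independent.

**Assumption 5.2.** For all constants $\zeta,A>0$, there are sequences $1\le\gamma_p\le p^\zeta$ and $\sigma_p\le p^{-A}$ such that every polynomial-size randomized test using $p^A$ samples has distinguishing advantage tending to zero.

CLWE was introduced in [17]. The reduction of [18] gives hardness at these small frequencies from the polynomial hardness of standard learning with errors.

**Theorem 5.3 (Lower bound).** Suppose Assumption 5.2 holds. Let $\beta,\nu\in(0,1)$, $\alpha\in[0,1]$, $d=\lceil n^\nu\rceil$, $K=2$ and $L\ge1$, and let $\kappa$ be below a numerical constant. For every polynomial-time policy $\pi$, every $\iota>0$ and all large $n$,
$$\sup_{\mathcal P}\mathrm{Reg}(\pi)\ge n^{-\iota}R(n,d).$$
The hard instances have Lipschitz concordance and belong to $\mathcal P^{(d)}$, for suitable constants of that class. The second term of $R$ is unavoidable even if the links and the design are known.

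The ranks locate the index to accuracy $\sqrt{d/n}$. A Hölder link can oscillate with a slightly smaller period $h$ and amplitude $h^\beta$. To predict the sign of this oscillation, a policy must solve CLWE. The main step of the proof is to generate the informative ranks without knowing the CLWE secret.

### 5.3 The computational threshold

**Corollary 5.4.** Under the conditions of Theorem 5.3:

(a) A polynomial-time policy attains the one-dimensional regret $n^{1-\frac{(1+\alpha)\beta}{2\beta+1}+o(1)}$ if and only if $\nu\le\frac{2\beta-1}{2\beta+1}$. For $\beta\le1/2$, this fails for every $\nu>0$.

(b) An unrestricted policy attains $\widetilde O(n^{\frac{\beta+1}{2\beta+1}}+\sqrt{nd})$. It beats every polynomial-time policy by a power of $n$ whenever
$$(1+\alpha)\beta<1\quad\text{and}\quad(1+\alpha)(1-\nu)(2\beta+1)<2.$$
For $\alpha=0$, this is the whole range $\nu>\frac{2\beta-1}{2\beta+1}$.

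## 6 A Computational Barrier in Single-Index Regression

Let $\mathcal R$ be the class of pairs $(X,Y)$ that are regular on $\mathbb R^d$ and have $Y\in[0,1]$ and $g(x)=\mathbb E[Y\mid X=x]=f(v^\top x)$ with $f\in\mathcal H(\beta,L)$. We allow the same $n^{-2}$ change of design as before. The risk of an estimator based on $n$ observations is $\mathbb E\|\widehat g-g\|^2_{L^2(P_X)}$.

**Theorem 6.1.** Let $\beta,\nu,d,L,\kappa$ be as in Theorem 5.3.

(a) Over $\mathcal R$, an unrestricted estimator has risk $\widetilde O(n^{-\frac{2\beta}{2\beta+1}}+d/n)$, and a polynomial-time estimator has risk $\widetilde O(n^{-\frac{2\beta}{2\beta+1}}+(d/n)^\beta)$.

(b) Under Assumption 5.2, for every $\iota>0$, every polynomial-time estimator has worst-case risk at least $n^{-\iota}(d/n)^\beta$ for all large $n$. This holds with $X\sim\mathcal N(0,I_d)$ and a known link.

(c) The conclusion of (b) also holds, under the same assumption, in the additive model $Y=f(v^\top X)+\mathcal N(0,1)$ with $X\sim\mathcal N(0,I_d)$ and $f(u)=u+h^\beta\sin(2\pi u/h)$, for a suitable known $h=h_n$.

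In (c), $\mathbb Ef'(U)\to1$, so the link has a strong linear component. Its generative exponent, in the sense of [15], is one.

## 7 Discussion

Our constants can be exponential in a power of $1/\kappa$, and the tuning requires $\kappa$, $\beta$ and $L$. The hard instances have non-monotone mean links, which the model of [1] permits. They establish no barrier for monotone means. For $\beta>1$ and $1/\beta<\alpha<1$, the range left open in [1], we prove only the upper bound.

## Appendix A. Proofs

### A.1 Proof of Lemma 3.2

Replace $\kappa$ by $\kappa/K$ and shorten $J$. Then, given $Z$, the variable $U$ has sub-density at least $\kappa$ on $J$ on the event $\{O=1\}$.

There are at most $e^{Cd\Lambda}$ relevant grid points. It therefore suffices to prove each inequality for a fixed $w$ with failure probability $e^{-C'd\Lambda}$, where $C'$ is large. We work on the standard sub-Gaussian event
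$$\Big\|N^{-1}\sum_iZ_iZ_i^\top\Big\|\le C,\tag{2}$$
which fails with probability at most $2e^{-cN}$. The pairs in each field are disjoint, so (2) gives $\|G\|+\|H\|\le C$.

Put $e=b-w$. For a pair of observations, let
$$D=e^\top(Z-Z')=(U-U')-(S-S').$$
For independent $Z,Z'$, define
$$\mu^2=\mathbb E\big[(D^2\wedge\theta^2)\,\mathbf 1\{|D|\le\kappa/2\}\big].$$

*Step 1: nearly tied pairs.* Condition on all $(X_i,O_i)$. The signs of different pairs are independent, and $\sum D^2\le CN\theta^2$ by (2). Hoeffding's inequality gives
$$e^\top G\ge N^{-1}\sum_{\text{pairs}}\psi D-C\theta\varepsilon.$$
Within a bucket, $\psi D\ge|\psi||U-U'|-1/N$. Hence
$$e^\top G\ge\frac{\kappa V}{N}-C(\theta\varepsilon+\varepsilon^2),\qquad V=\sum_{\text{pairs}}\phi,\quad \phi=\big((U-U')^2\wedge\theta^2\big)\mathbf 1\{U,U'\in J\}.$$
Changing one observation affects at most two buckets, so it changes $V$ by at most $2\theta^2$. McDiarmid's inequality gives $V\ge\mathbb EV-CN\theta^2\varepsilon$.

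Let $P_B\le1/(\kappa N)$ be the probability that an observation is retained and falls in the bucket $B$. This bucket yields a pair with probability at least $\binom N2P_B^2(1-P_B)^{N-2}\ge cN^2P_B^2$. Given that it does, the two members are independent draws from the conditional law on $B$. Thus, for two independent observations,
$$\mathbb EV\ge cN^2\,\mathbb E\big[OO'\phi\,\mathbf 1\{\text{same bucket}\}\big].$$

Fix $Z,Z'$ with $|D|\le\kappa/2$. The interval $(J-e^\top Z)\cap(J-e^\top Z')$ contains at least $N\kappa/4$ buckets. For each of these, $(S,S')$ has sub-density at least $\kappa^2$ on $B\times B$. On half of this square $S-S'$ has the sign of $D$, and there $|U-U'|\ge|D|$. Therefore $\mathbb EV\ge cN\mu^2$, and
$$e^\top G\ge c\mu^2-C(\theta\varepsilon+\varepsilon^2).\tag{3}$$

*Step 2: distant pairs.* Fix $Z,Z'$, and assume $D>0$ by symmetry. A summand of $Ne^\top H$ has conditional mean
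$$D\,\mathbb E\big[OO'\psi\,e^{-\lambda|U-U'-D|}\mid Z,Z'\big].$$
The integrand can be negative only when $U\le U'$, and there it is at least $-e^{-\lambda D}$.

Suppose $D>\kappa/2$. The set of $(u,u')\in J^2$ with $\kappa/4\le u-u'\le\kappa/2$ has area at least $\kappa^2/8$. On it, $\psi\ge\kappa^2/4$ and the exponential is at least $e^{\lambda\kappa/4}e^{-\lambda D}$. Choose $\lambda$ so that $\kappa^6e^{\lambda\kappa/4}\ge64$. This set then contributes at least $2e^{-\lambda D}$ to the expectation, so the conditional mean is at least $De^{-\lambda D}$.

The unconditional mean is consequently at least
$$\mathbb E\big[|D|e^{-\lambda|D|}\big]-2\,\mathbb E\big[|D|\mathbf 1\{|D|\le\kappa/2\}\big].$$
We have $\mathbb ED^2\ge2\kappa\theta^2$ and $\mathbb ED^4\le C\theta^4$. The Paley–Zygmund and Markov inequalities give $\mathbb P(c\theta\le|D|\le C\theta)\ge c$. Since $\theta$ is bounded, the first expectation is at least $c\theta$. The second is at most $C\mu$, by Cauchy–Schwarz and $|D|\le(|D|\wedge\theta)(1+|D|/\theta)$.

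The summands are independent and have sub-Gaussian norm at most $C\theta$. Hence
$$e^\top H\ge c\theta-C\mu-C\theta\varepsilon.\tag{4}$$
Add $\eta$ times (4) to (3). The main inequality follows because $c\mu^2-C\eta\mu\ge-C''\eta^2$.

*Step 3: Lipschitz concordance.* Within a bucket, $|\psi|\le C(|D|+1/N)$. By Cauchy–Schwarz and (2), the conditional mean of $G$ has norm at most $C(\theta+1/N)$. Hoeffding's inequality over a $1/2$-net of the unit sphere bounds the norm of the remainder by $C\varepsilon$. ∎

### A.2 Proof of Theorem 3.1

If no stage is run, the error is at most $1/\kappa<C_0\varepsilon$. Otherwise $\varepsilon\le1/(\kappa C_0)$, and Lemma 3.2 applies. We show that a stage starting with $\theta=\|b-w\|\le r$ ends with $\theta\le r/2$.

Let $F=G([w])+c_1rH([w])$. Rounding moves $w$ by at most $\varepsilon^2$. Choose $c_1$ small, then $c_2\le1/4$ small, and then $C_0\ge1/\kappa$ large. For $\theta\le r$, the lemma gives $\|F\|\le M$. For $r/4\le\theta\le r$, it gives
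$$(b-w)^\top F\ge cc_1r^2/4-C(c_1^2r^2+r\varepsilon+\varepsilon^2)\ge c_2r^2.$$
In this range, one step reduces $\theta^2$ by at least $c_2^2r^4/M^2$. The iterate therefore reaches $\theta<r/4$ within the stage. A step has length at most $c_2r^2/M\le r/4$, so $\theta\le r/2$ from then on. Induction over the stages gives the error bound.

One step costs $O(N(d+\log N))$. There are $O(\varepsilon^{-2})=O(N/(d\Lambda))$ steps in general, and $O(\log N)$ in the Lipschitz version. ∎

### A.3 Proof of Theorem 5.1

*An idealized policy.* Consider the policy that clips each $\widehat g_{k,m}(x)$ to $[g_k(x)-\delta_m,\,g_k(x)+\delta_m]$. For this policy, induction on $m$ gives, at every $x$,
$$\{k:\Delta_k\le4\delta_m\}\subseteq\mathcal C_m\subseteq\{k:\Delta_k\le8\delta_m\}\subseteq\mathcal S_m\subseteq\{k:\Delta_k\le12\delta_m\}.\tag{5}$$
Indeed, $\mathcal C_{m-1}$ contains every arm with gap at most $4\delta_{m-1}=8\delta_m$. In particular it contains an optimal arm, so the estimated gaps have error at most $2\delta_m$.

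Put $A_{k,1}=\mathbb R^d$ and $A_{k,m}=\{\Delta_k\le8\delta_{m-1}\}$ for $m\ge2$. By (5), $\widehat g_{k,m}$ is used only on $A_{k,m}$. Given the earlier epochs, the rounds of epoch $m$ are i.i.d., and arm $k$ is pulled with probability at least $1/K$ on $A_{k,m}\supseteq Q_k$.

We claim that, for every round $t$ after epoch $m$,
$$\mathbb P\big(X_t\in A_{k,m},\ |\widehat g_{k,m}(X_t)-g_k(X_t)|>\delta_m\big)\le n^{-5}.\tag{6}$$
By a union bound, (6) shows that the real and idealized policies act identically with probability $1-O(1/n)$.

*Proof of (6).* Write $N=N_m$, $h=h_m$ and $q=\lceil\beta\rceil-1$. Each event below fails with probability $O(n^{-6})$.

By Theorem 3.1, independence and sub-Gaussianity,
$$|(\widehat v_{k,m}-v_k)^\top X|\le s:=C\Lambda\sqrt{d/N}$$
at $X_t$ and at every context in the second half of the epoch. For large $C_1$ we have $s\le h/4$. Since $N\le n$, the radius $h/2$ is admissible in condition 4 of Definition 2.2. Chernoff's bound then shows that the regression window at $X_t$ contains at least $cNh$ observations of arm $k$.

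Divide the window into a constant number $B$ of equal cells. The variable $\widehat v_{k,m}^\top X$ has density at most $1/\kappa$, so each cell contains at most $CNh/B$ observations. Choose $B$ so that any $3q$ cells contain at most half of the observations in the window.

Rescale the window to $[-1,1]$, and take a polynomial of degree at most $q$ with a unit coefficient vector. Discard the at most $3q$ cells that come within less than one cell width of the real part of a root. On the remaining cells, each root $z$ satisfies $|y-z|\ge c(1+|z|)$. Factoring the polynomial shows that its absolute value there is at least $c$. Hence the local Gram matrix has smallest eigenvalue at least $cNh$.

The fit is thus a weighted sum of at most $CNh$ responses. Its weights are bounded by $C/(Nh)$ and reproduce polynomials of degree $q$. Taylor's theorem and sub-Gaussian concentration bound its error by
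$$C\big(h^\beta+s^{\bar\beta}+\sqrt{\Lambda/(Nh)}\big).$$
This constant $C$ does not depend on $c_3$ or $C_1$. Taking $c_3$ small and then $C_1$ large proves (6).

*Regret.* Let $\delta_*=(d\Lambda^2/n)^{\bar\beta/2}+(\Lambda/n)^{\beta/(2\beta+1)}$. We may assume $\delta_*\le\delta_1$, since otherwise the theorem is trivial. By (5) and the margin condition, a round of epoch $m$ costs at most $C\delta_m^{1+\alpha}$. This also holds for $m=1$, because $\delta_1$ is constant.

The epochs with $\delta_m<\delta_*$ cost at most $Cn\delta_*^{1+\alpha}$ in total. Each of the other $O(\Lambda)$ epochs has $N_m\le Cn(\delta_*/\delta_m)^2$. Since $\alpha\le1$, it costs at most $Cn\delta_*^{1+\alpha}$. The total is at most $C\Lambda n\delta_*^{1+\alpha}\le C\Lambda^3R(n,d)$.

*Running time.* After sorting and forming prefix sums, one local fit costs $O(d+\log n)$. There are $O(n\log n)$ fits. Adding the costs in Theorem 3.1 completes the proof. ∎

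### A.4 The hard instances

Let $\beta<1$, let $h$ be small, and put $a=h^\beta$. Let $\ell$ be the largest multiple of $h$ not exceeding $a^\alpha/4$, so that $a^\alpha/8\le\ell\le1/4$. For signs $\tau_j$, define
$$\rho(u)=\begin{cases}\tau_{\lfloor u/h\rfloor}\,a\sin(2\pi u/h),&|u|\le\ell,\\ \operatorname{sgn}(u)\min(|u|-\ell,\ 1/4),&|u|>\ell.\end{cases}$$
This function is $\beta$-Hölder with constant $8$.

*Design.* Let $\chi$ be a fair bit and $Z=\chi\widetilde Z$, where $\widetilde Z\sim\mathcal N(0,I_p)$ is independent of $(T,\chi)$. If $\chi=0$, then $T$ is uniform on $[-3,3]$. If $\chi=1$, then $T$ is uniform on $[-2,-1]\cup[-\ell/2,\ell/2]\cup[1,2]$. Both arms have the index $U=T+b^\top Z$.

*Rewards.* Let $W=U+\mathcal N(0,1)$. Let $B$ be Bernoulli with mean $\frac12+\rho(U)$ for arm 1 and $\frac12-\rho(U)$ for arm 2. Using an independent choice among three branches, set
$$6Y-2=\begin{cases}2+2B&\text{with probability }1/4,\\ \mathbf 1\{W>0\}&\text{with probability }1/2,\\ -1-B&\text{with probability }1/4.\end{cases}\tag{7}$$
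Comparisons between different branches cancel by symmetry. Comparisons within the top branch cancel those within the bottom branch. With $\Phi$ the normal distribution function, we obtain
$$\psi=\frac{\Phi(u)-\Phi(u')}4,\qquad f_{1,2}(u)=\frac{19}{48}+\frac{\Phi(u)}{12}\pm\frac{\rho(u)}{24}.\tag{8}$$
The links lie in $\mathcal H(\beta,1)$, and the gap between the arms is $|\rho|/12$.

**Lemma A.1.** If $\|b\|\le\ell/\log n$ and $n$ is large, this instance belongs to $\mathcal P$ and to $\mathcal P^{(d)}$, with numerical constants.

*Proof.* Condition $\widetilde Z$ on $|b^\top\widetilde Z|\le\ell/2$. This changes the design by at most $n^{-2}$. The new design is sub-Gaussian, with $\mathrm{Cov}(Z)\succeq I/4$. The index has support $[-3,3]$ and density at least $1/12$ there.

Given $Z$, the density of $U$ is at most $1/2$. It is at least $1/6$ on $[9/8,15/8]$, where arm 1 is optimal, and on the reflected interval, where arm 2 is optimal. Together with (8), this gives regularity on each $Q_k$.

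All six reward values have probability bounded below for $u\in[-3,3]$. Hence $\mathbb P(X\in Q_k\mid Z,Y^{(k)})\ge c$, and therefore $\mathrm{Cov}(Z\mid X\in Q_k)\succeq cI$, as [1] requires. The margin condition holds because
$$\mathbb P(0<|\rho(U)|\le\delta)\le C\{\ell\min(1,\delta/a)+\delta\}\le C\delta^\alpha\qquad(\delta\le1).$$

Finally, let $\delta<1/48$. Every component of $\{u\in[-3,3]:\rho(u)\ge-12\delta\}$ contains a point where $\rho\ge0$. By Hölder continuity, it has length at least $\delta^{1/\beta}$. For $r\le\delta^{1/\beta}$, this set therefore occupies length at least $r$ within distance $r$ of any of its points. The same holds for $-\rho$. This verifies condition 4 of Definition 2.2 and Assumption 4.1.2 of [1]. ∎

### A.5 Simulating the ranks without the secret

Let $(T_i,\chi_i)$ be i.i.d. from any efficiently samplable law on $\mathbb R\times\{0,1\}$. For $p\le N$, put
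$$r=10^{-3}\sqrt{p/N},\qquad h=r/\gamma.$$
In the *ideal experiment*, $b\sim\mathcal N(0,I_p/N)$ and, for $i\le N$,
$$Z_i=\chi_i\widetilde Z_i,\quad U_i=T_i+b^\top Z_i,\quad W_i=U_i+\mathcal N(0,1),\quad\Theta_i=U_i/h+\chi_i\xi_i\pmod 1.$$

**Lemma A.2.** For large $N$, a polynomial-time randomized map turns $N$ CLWE samples into $(T_i,\chi_i,Z_i,W_i,\Theta_i)_{i\le N}$ with the following properties.

(a) Under the planted law, the output is within total variation $0.01$ of the ideal experiment.

(b) Under the null law, given all $(T_i,\chi_i,Z_i,W_i)$, the $\Theta_i$ with $\chi_i=1$ are independent and uniform.

*Proof.* Draw $(T_i,\chi_i)$, and let $\mathbf Z$ be the matrix with rows $Z_i=\chi_i\widetilde Z_i$. Generate the vector $W$ from its ideal conditional law, using a fresh draw of $b$ that is then discarded. In the ideal experiment, the law of $b$ given $(T,\chi,\mathbf Z,W)$ is $\mathcal N(\bar b,\Sigma)$, where
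$$\Sigma=(NI+\mathbf Z^\top\mathbf Z)^{-1},\qquad\bar b=\Sigma\,\mathbf Z^\top(W-T).$$
Except with probability $e^{-N/2}$, we have $\|\mathbf Z\|\le3\sqrt N$, and so $\Sigma\succeq I/(10N)$. On this event draw $b_1\sim\mathcal N(\bar b,\Sigma-r^2I/p)$. Otherwise set $b_1=0$. Output
$$\Theta_i=(T_i+b_1^\top Z_i)/h+\chi_i\varphi_i\pmod1.$$
Part (b) is immediate.

Under the planted law, define $b=b_1+r\omega$. Then $\Theta_i=U_i/h+\chi_i\xi_i$ exactly, and the $\xi_i$ are independent of everything else. It remains to compare the conditional law of $b$ with $\mathcal N(\bar b,\Sigma)$.

The two laws would be equal if $r\omega$ were replaced by $y\sim\mathcal N(0,r^2I/p)$. Couple these vectors by $y=\|y\|\omega$. Then
$$\mathbb E\|y-r\omega\|^2\le r^{-2}\,\mathbb E(\|y\|^2-r^2)^2=2r^2/p.$$
The covariance of $b_1$ is at least $I/(20N)$. By joint convexity, the Kullback–Leibler divergence between the conditional laws of $b_1+r\omega$ and $b_1+y$ is at most $10N\cdot2r^2/p=2\cdot10^{-5}$. Pinsker's inequality proves (a). ∎

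### A.6 Proof of Theorem 5.3

*The nonparametric term.* Use Section A.4 with $b=0$, $h=n^{-1/(2\beta+1)}$ and independent uniform signs $\tau_j$. Flipping one sign changes the law of the history by divergence at most $Cnha^2=C$. By the Bretagnolle–Huber inequality, at every round and every context in that period, the wrong arm is pulled with average probability at least $c$. The average regret is therefore at least
$$cn\int_{-\ell}^{\ell}|\rho|\ \ge\ c'n\,h^{(1+\alpha)\beta},$$
which is the first term of $R(n,d)$ up to a constant.

*The computational term.* Apply Assumption 5.2 with $A=4/\nu$ and $\zeta<\frac14\min\{\iota,(1-\nu)(1-\beta)\}$. For large $n$ we then have $\sigma\le n^{-3}$. Take $h$ from Section A.5 with $N=n$, and set all $\tau_j=1$. The links and the design do not depend on $b$.

In the ideal experiment, with probability tending to one,
$$\|b\|\le2\sqrt{p/n}=2000\,\gamma h\le h^\beta/(8\log n)\le\ell/\log n.$$
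On this event Lemma A.1 applies. Also $\max_t|b^\top Z_t|\le\ell/2$ with probability tending to one.

Suppose that a polynomial-time policy has regret at most $na\ell/4000$ on all these instances, for infinitely many $n$. We construct a CLWE test. Apply Lemma A.2 with the design of Section A.4, and run the policy on $X_t=(T_t,Z_t)$. Let
$$\mathcal T=\{t:\chi_t=1,\ |T_t|\le\ell/2\}.$$
Generate the rewards by (7), using $W_t$ and replacing $\rho(U_t)$ by the computable quantity
$$\rho_t=\begin{cases}\rho(T_t),&\chi_t=0,\\ a\sin(2\pi\Theta_t),&t\in\mathcal T,\\ \operatorname{sgn}(T_t)/4,&\text{otherwise.}\end{cases}$$
Put $A_t=1$ if arm 1 is pulled and $A_t=-1$ otherwise. The test declares "planted" when
$$V=\frac1{|\mathcal T|}\sum_{t\in\mathcal T}\big(-A_t\sin2\pi\Theta_t\big)_+\le\frac15.$$
Under either law, $|\mathcal T|\ge n\ell/6$ with probability tending to one, and $n\ell\to\infty$.

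Under the null law, $A_t$ is chosen before anything depending on $\Theta_t$ is revealed. Each summand has conditional mean $1/\pi>1/5$. By Azuma's inequality, the test declares "planted" with probability $o(1)$.

In the ideal experiment, $\max_t|\xi_t|\le n^{-2}$ with probability tending to one, and then $|\rho_t-\rho(U_t)|\le2\pi n^{-2}$ for all $t$. The simulated run can thus be coupled to a true run, with failure probability $o(1)$. In the true run, Markov's inequality gives
$$\sum_t\Delta_{\pi_t}(X_t)\le na\ell/400$$
with probability at least $0.9-o(1)$. The left side is at least $(a/12)|\mathcal T|(V-o(1))$, so $V\le0.18+o(1)$.

By Lemma A.2(a), the test has advantage at least $0.89-o(1)$ for infinitely many $p$. This contradicts Assumption 5.2. For all large $n$, the worst-case regret therefore exceeds
$$na\ell/4000\ge cn\,h^{(1+\alpha)\beta}\ge c'n^{1-2\zeta}(d/n)^{(1+\alpha)\beta/2}.$$
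Combining the two terms proves the theorem. ∎

### A.7 Proof of Corollary 5.4

Part (a) follows from Theorems 5.1 and 5.3 by comparing the two terms of $R$.

For (b), let $\delta=n^{-\beta/(2\beta+1)}$. Combine a polynomially fine net of indices with a uniform $\delta$-net of links on $[-C\sqrt{\log n},C\sqrt{\log n}]$. The resulting family $\mathcal F$ satisfies $\log|\mathcal F|=\widetilde O(d+\delta^{-1/\beta})$. It approximates each $g_k$ within $2\delta$ outside a set of probability $O(n^{-2})$.

For rewards in $[0,1]$, EXP4 has regret $O(\sqrt{nK\log|\Pi|})$ against any finite policy class $\Pi$ [20]. Apply it to the greedy policies of $\mathcal F^K$, after truncating the rewards at $\pm C\sqrt{\log n}$ and rescaling. The regret is
$$\widetilde O\big(n\delta+\sqrt{n(d+\delta^{-1/\beta})}\big),$$
which is the stated bound. Comparing exponents with Theorem 5.3 completes the proof. ∎

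### A.8 Proof of Theorem 6.1

(a) Least squares over the family $\mathcal F$ of Section A.7 has risk $O(\delta^2+\log|\mathcal F|/n)$, by the oracle inequality for a finite bounded class.

For the efficient estimator, run Algorithm 1 on half of the sample. On the other half, fit a regressogram in $\widehat v^\top X$ with bins of width $n^{-1/(2\beta+1)}$ on $[-C\sqrt{\log n},C\sqrt{\log n}]$. Its variance is $\widetilde O(n^{-2\beta/(2\beta+1)})$. Its squared approximation error is at most
$$C\big(n^{-2\beta/(2\beta+1)}+\mathbb E|(\widehat v-v)^\top X|^{2\beta}\big).$$
Theorem 3.1 bounds the last expectation by $\widetilde O((d/n)^\beta)$.

(b) Choose $A$ and $\zeta$ as in Section A.6. Apply Lemma A.2 with $N=2n$, $\chi\equiv1$ and $T\sim\mathcal N(0,1)$. Use arm 1 of (7) with $\rho(u)=a\sin(2\pi u/h)$ on the whole line, where $a=h^\beta$. For $\|b\|\le1/\log n$, conditioning on $|b^\top Z|\le1$ shows that this instance lies in $\mathcal R$. Note that $h=o(a)$ and $n^{-1/2}\log n=o(a)$.

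Generate the responses from $(W_i,\Theta_i)$ as before. Train the estimator on the first $n$ observations and clip it to $[0,1]$. Then compute
$$V=\frac1n\sum_{i>n}\widehat g(X_i)\sin(2\pi\Theta_i).$$
Under the null law, $V=o_P(a)$. In the ideal experiment, (8) and integration by parts give
$$\mathbb E\big[g(X)\sin(2\pi U/h)\mid b\big]=a/48+O(h).$$
If the worst-case risk is at most $10^{-6}a^2$, then $\|\widehat g-g\|\le a/100$ with probability at least $0.99-o(1)$. On this event, $V\ge a/48-a/100-o_P(a)$. The test $\mathbf 1\{V>a/200\}$ therefore contradicts Assumption 5.2. Finally, $10^{-6}a^2\ge n^{-\iota}(d/n)^\beta$ for large $n$.

(c) Use the responses $Y_i=W_i+a\sin(2\pi\Theta_i)$ instead. In the ideal experiment, the training sample is within total variation $O(N\sigma)$ of a sample from the additive model. Clip $\widehat g$ to $[-\log n,\log n]$, which increases its $L^2$ error by at most $o(a)$. The correlation of $g$ with $\sin(2\pi U/h)$ is now $a/2+O(h)$, so the same test applies. ∎
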